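\documentclass[10pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[The best linear rate of strongly convergent algorithms]{The best linear rate of strongly convergent common fixed point algorithms with prescribed coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Viscosity terms are added to fast multi-step iterations in order to obtain strong convergence. We determine how much of the speed can be kept. Consider any algorithm that forms affine combinations, with real coefficients fixed in advance, of its starting point and the operator values already computed. Suppose that it converges strongly for every family of nonexpansive mappings of $\ell_2$ satisfying the NST-condition (I). Then, for every $q\in(0,1)$, there is a family of $q$-contractions with a common fixed point on which its $R$-linear rate per evaluation is no better than $\sqrt q$. For comparison, Picard iteration guarantees $q$ and the $K$-iteration guarantees $q^{3/4}$. The bound also holds with single mappings in place of families in two cases: when the coefficients are nonnegative, and when the evaluation points are bounded and the limit is the nearest fixed point. A restarted viscosity algorithm attains $\sqrt q$ for all $q$ at once. We apply the results to monotone inclusion, convex minimization and image restoration problems.
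\end{abstract}

\maketitle

\section{Introduction}

A blurred and noisy image is usually modelled by $v=Ax+b$, with unknown image $x$, blur $A$ and noise $b$. One estimates $x$ by minimizing $h+g$, where $h(x)=\frac12\|Ax-v\|^2$ and $g$ is a convex penalty, such as a multiple of $\|x\|_1$. The minimizers are the fixed points of the forward-backward operator
\begin{equation}\label{fb}
T=\operatorname{prox}_{\lambda g}(I-\lambda\nabla h),
\end{equation}
which is nonexpansive for $0<\lambda<2/\|A\|^2$. A fixed point algorithm should converge strongly for every nonexpansive $T$ that has a fixed point. It should also need few evaluations of $T$ when $T$ happens to be a contraction. If $y_n$ is the approximation to the fixed point $p$ after $n$ evaluations, we call
\[
\limsup_{n\to\infty}\|y_n-p\|^{1/n}
\]
the \emph{rate per evaluation}.

The forward-backward algorithm \cite{LM} is the Picard iteration $x_{n+1}=Tx_n$. On $q$-contractions it guarantees the rate $q$, and no deterministic method guarantees a better one independently of the dimension \cite{JR,PR}. In 2018, Hussain et al. \cite{HUA} proposed the $K$-iteration
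\begin{equation}\label{K}
x_{n+1}=T^2\big((1-\alpha_n)Tx_n+\alpha_nT((1-\beta_n)x_n+\beta_nTx_n)\big).
\end{equation}
It gains a factor $q^3$ with four evaluations, so it guarantees the rate $q^{3/4}$. Averaging alone need not give strong convergence for nonexpansive mappings \cite{GL}. The standard remedies are the anchor of Halpern \cite{Hal} and the viscosity term of Moudafi \cite{Mou}.

In 2021, Alt{\i}parmak and Karahan \cite{AK} joined \eqref{K} to an inertial step and a viscosity step:
\begin{equation}\label{AK}
\left\{\begin{array}{l}
z_n=x_n+\theta_n(x_n-x_{n-1}),\\
\omega_n=T_n\big((1-\alpha_n)T_nx_n+\alpha_nT_n((1-\beta_n)z_n+\beta_nT_nz_n)\big),\\
x_{n+1}=(1-\gamma_n)T_n\omega_n+\gamma_nf(\omega_n).
\end{array}\right.
\end{equation}
Here $f$ is a contraction, $\gamma_n\to0$, $\sum\gamma_n=\infty$, and $\theta_n\|x_n-x_{n-1}\|\le\eta_n\gamma_n$ with $\eta_n\to0$. For $\alpha_n$ bounded away from $0$ and $1$, and for $\{T_n\}$ satisfying the NST-condition (I) with $T$, their Theorem 3.1 states strong convergence to the point $x^*=P_{F(T)}f(x^*)$.\footnote{The proof there also uses $\liminf\beta_n(1-\beta_n)>0$, and some condition on $\beta_n$ is needed. If $\theta_n=0$, $\beta_n=\gamma_n$, $f\equiv1$ and $T_n$ rotates $\mathbb C$ by $2\pi/3$, then $x_{n+1}-x_n=\gamma_n(1+O(|x_n|))$, so $x_n\not\to0$. We do not use that theorem.}

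The speed of \eqref{K} is lost in \eqref{AK}. Since $\|\omega_n-x^*\|\le\|x_n-x^*\|+\eta_n\gamma_n$, the last line of \eqref{AK} gives
\begin{equation}\label{slow}
\gamma_n\big(\|f(x^*)-x^*\|-\eta_n\big)\le\|x_{n+1}-x^*\|+\|x_n-x^*\|.
\end{equation}
So the errors are not even summable unless $f(x^*)=x^*$. The fast convergence shown in \cite[Example 4.2]{AK} is obtained with $\gamma_n=(n+1)^{-6}$, which their theorem excludes. This raises the question of how fast a redesigned algorithm could be on contractions if it had to keep the conclusion of that theorem.

The closest earlier results concern Halpern's recursion. Bravo et al. \cite{BCL} found its optimal weights in normed spaces for a known $q$; the resulting method ends with Picard steps. Tran-Dinh et al. \cite{TAT} obtained the rate $q$ with weights computed from the iterates, but only for contractions. Shehu \cite{She} proved that prescribed weights such as $c/(n+2)$ cannot be efficient on both contractions and rotations. He also ran two Halpern iterations side by side with a stopping test, which doubles the cost. None of these results limits the linear rate of a general strongly convergent algorithm beyond the Picard bound $q$.

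In this paper we answer the question for algorithms with prescribed coefficients, which we call \emph{schemes} (Definition \ref{scheme}). They may use any number of inner steps, any prescribed inertia and unlimited memory. We prove that the worst-case rate per evaluation is at least $\sqrt q$ in each of the following situations.
\begin{enumerate}
\item The scheme converges strongly for all families on $\ell_2$ with the NST-condition (I), and it is tested on families of $q$-contractions with a common fixed point (Theorem \ref{T1}).
\item For every single nonexpansive mapping of $\ell_2$ with a fixed point, the scheme has bounded evaluation points and converges weakly to the nearest fixed point. It is tested on single $q$-contractions (Theorem \ref{T2}).
\item The scheme has nonnegative coefficients and converges strongly for every such single mapping. It is tested on $x\mapsto qx$ (Theorem \ref{T3}).
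\end{enumerate}
One viscosity algorithm attains $\sqrt q$ in all three situations (Theorem \ref{T4}). Thus strong convergence costs exactly half of the Picard exponent, and the rate $q^{3/4}$ of the $K$-iteration cannot be kept.

The lower bounds concern infinitely many $n$, not all $n$. They need the coefficients to be prescribed (Example \ref{adaptive}), so they do not cover the on-line choice of $\theta_n$ in \cite{AK}, for which we have \eqref{slow}. We do not settle the case of a single mapping with signed coefficients and an unspecified limit.

The paper is organized as follows. Section 2 contains the definitions and lemmas, including the determinant inequality behind all three lower bounds. Section 3 contains the main theorems, and Section 4 their applications.

\section{Preliminaries}

All Hilbert spaces are real and separable. We write $F(T)$ for the set of fixed points of $T$, and $P_C$ for the metric projection onto a closed convex set $C$. A $q$-contraction is a $q$-Lipschitz mapping, where $0<q<1$. A self-mapping $T$ of a closed subspace $H\subset\ell_2$ extends to $\ell_2$ as $TP_H$. Hence hypotheses and bounds stated on $\ell_2$ apply to all the spaces used below.

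A family $\{T_r\}_{r\ge1}$ of nonexpansive mappings satisfies the \emph{NST-condition (I)} \cite{NST} with a nonexpansive mapping $T$ if $\emptyset\ne F(T)\subset\bigcap_rF(T_r)$ and, for every bounded sequence $\{z_r\}$,
\[
\|z_r-T_rz_r\|\to0\quad\text{implies}\quad\|z_r-Tz_r\|\to0 .
\]

\begin{lemma}[\cite{BC}]\label{demi}
If $T:H\to H$ is nonexpansive, $z_r\rightharpoonup z$ and $\|z_r-Tz_r\|\to0$, then $z\in F(T)$.
\end{lemma}

\begin{lemma}[\cite{Xu}]\label{xu}
Let $s_r\ge0$ and $s_{r+1}\le(1-\delta_r)s_r+\delta_rt_r$, where $\delta_r\in[0,1]$, $\sum\delta_r=\infty$ and $\limsup t_r\le0$. Then $s_r\to0$.
\end{lemma}

\begin{definition}\label{scheme}
A \emph{scheme} consists of real numbers $a_{ji}$ $(0\le i<j)$ and $b_{ni}$ $(0\le i\le n)$ with $\sum_ia_{ji}=\sum_ib_{ni}=1$, and a nondecreasing map $\sigma$ of $\{1,2,\dots\}$ onto itself. Its run on a family $\{T_r\}$ from a point $u$ is
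\[
v_0=u,\qquad x_j=\sum_{i<j}a_{ji}v_i,\qquad v_j=T_{\sigma(j)}x_j\quad(j\ge1),\qquad y_n=\sum_{i\le n}b_{ni}v_i .
\]
We call $x_j$ the \emph{evaluation points}, $v_j$ the \emph{values} and $y_n$ the \emph{outputs}. A single mapping is treated as a constant family. The scheme is \emph{nonnegative} if all $a_{ji}$ and $b_{ni}$ are nonnegative.
\end{definition}

Picard iteration and \eqref{K} are schemes, with the latest iterate as output. So is \eqref{AK}, with $\sigma(j)=\lceil j/5\rceil$, when $\theta_n$ is prescribed, $x_0=x_1=u$ and $f(x)=u+\kappa(x-u)$ with $0\le\kappa<1$. For this $f$, the equation $x^*=P_{F(T)}f(x^*)$ means $x^*=P_{F(T)}u$.

Vectors and matrices are indexed by $0,1,2,\dots$. Let $\Lambda=(a_{ji})$ and let $b_n=(b_{ni})_i$ be a row vector, with undefined entries set to zero. For the columns $\mathbf e=(1,0,0,\dots)$ and $\mathbf 1=(1,1,\dots)$ we have
\begin{equation}\label{rows}
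(I-\Lambda)\mathbf 1=\mathbf e,\qquad b_n\mathbf 1=1 .
\end{equation}

Fix a scheme and $q\in(0,1)$. Let $e_n$ be the supremum of $\|y_n-p\|/\|u-p\|$ over all $q$-contractions of $\ell_2$, with fixed point $p$, and all $u\neq p$. Let $\bar e_n\geq e_n$ be the same supremum over all families of $q$-contractions with a common fixed point $p$. Both are finite. Put
\[
\tau_N=\sum_{n\ge N}q^{-n}e_ne_{n+1},\qquad\bar\tau_N=\sum_{n\ge N}q^{-n}\bar e_n\bar e_{n+1}.
\]
If $\sum q^{-n}e_n^2<\infty$, then $e_N\to0$ and, by the Cauchy--Schwarz inequality, $\tau_N\to0$. The same holds with bars.

\begin{lemma}\label{sum}
\textup{(1)} Suppose that the evaluation points are bounded for every nonexpansive mapping with a fixed point and every $u$. Then there is $M_0\ge1$ such that $\sup_j\|x_j\|\le M_0\|u\|$ for every nonexpansive mapping that fixes $0$ and every $u$.

\textup{(2)} If $\sum q^{-n}e_n^2=\infty$, then some run on a $q$-contraction has rate per evaluation at least $\sqrt q$. The same holds for $\bar e_n$ and families.
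\end{lemma}

\begin{proof}
Runs commute with translations and dilations, so we may take $p=0$ and $\|u\|=1$. Let $S_1,S_2,\dots$ be mappings that fix $0$ and have a common Lipschitz bound, and let $u_1,u_2,\dots$ be unit vectors. The mapping $(z_k)_k\mapsto(k^{-1}S_k(kz_k))_k$ of the Hilbert direct sum has the same Lipschitz bound. The $k$th component of its run from $(u_k/k)_k$ is $1/k$ times the run on $S_k$ from $u_k$.

If (1) fails, choose $S_k,u_k$ with $\sup_j\|x_j\|\ge k^2$. The resulting run is unbounded, a contradiction. For (2), choose $S_k,u_k$ with $\|y_k\|\ge e_k/2$. The resulting run has $\|y_n\|\ge e_n/(2n)$, and $\limsup e_n^{1/n}\ge\sqrt q$ by the root test. Families are treated in the same way.
\end{proof}

Let $E_q$ be the Hilbert space of real power series $t=\sum t_iz^i$ with $\|t\|_q^2=\sum t_i^2q^{2i}<\infty$. For $c\in\mathbb R$,
\begin{equation}\label{shift}
\|c+zt\|_q^2=c^2+q^2\|t\|_q^2 .
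\end{equation}

The next lemma is the source of the square root: a determinant of polynomials of degree about $n$ turns out to have degree at most $n$, rather than $2n$. This degree count is familiar from the McMillan degree in linear systems theory \cite{Kai}.

\begin{lemma}\label{det}
Let $L$ be a strictly lower triangular real matrix and $d$ a real column vector. Define the polynomials
\[
\Phi_n(z)=b_n(I-zL)^{-1}\mathbf e,\qquad\Psi_n(z)=b_n(I-zL)^{-1}d,
\]
and put $\Delta_n=\Phi_n\Psi_{n+1}-\Phi_{n+1}\Psi_n$. Then
\[
|\Delta_n(1)|\le\frac{q^{-n}}{1-q}\big(\|\Phi_n\|_q\|\Psi_{n+1}\|_q+\|\Phi_{n+1}\|_q\|\Psi_n\|_q\big).
\]
\end{lemma}

\begin{proof}
Only the indices $0,\dots,n+1$ are involved, so we restrict all matrices to them. Let $B$ have rows $b_n,b_{n+1}$, and let $D$ have columns $\mathbf e,d$. Since $\det(I-zL)=1$, the Schur complement formula gives
\[
\Delta_n(z)=\det\big(B(I-zL)^{-1}D\big)=\det\begin{pmatrix}I-zL&D\\B&0\end{pmatrix}.
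\]
The last matrix has order $n+4$. Each nonzero term of its determinant contains two entries of $B$, two entries of $D$, and therefore $n$ entries of $I-zL$. Hence $\deg\Delta_n\le n$.

By the Cauchy--Schwarz inequality, the coefficient of $z^k$ in a product $\Phi\Psi$ has absolute value at most $q^{-k}\|\Phi\|_q\|\Psi\|_q$. Summing over $0\le k\le n$ completes the proof.
\end{proof}

Put $\sigma(0)=0$, and call $m\ge0$ a \emph{break} if $\sigma(m)<\sigma(m+1)$. There are infinitely many breaks. The following lemma shows that a fast scheme cannot recover information which it has discarded.

\begin{lemma}\label{forget}
Let $m$ be a break and let $m<N\le n$. Let all $T_r$ be linear orthogonal projections of $H$, with $T_{\sigma(j)}=\Pi$ for $m<j\le N$. Let $u$ and $\xi$ be unit vectors, with $T_{\sigma(j)}\xi=\xi$ for $N<j\le n$. Then the run from $u$ satisfies
\[
|\langle y_n-\Pi y_N,\xi\rangle|\le\delta(m,N):=\frac{2(\bar e_N+\bar\tau_N)}{q^{m+1}(1-q)^2}.
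\]
\end{lemma}

\begin{proof}
Let $\tilde T_r=T_r$ for $r\le\sigma(m)$ and $\tilde T_r=0$ otherwise. Mark the run on this family from $u$ with tildes. Then $\tilde v_j=v_j$ for $j\le m$ and $\tilde v_j=0$ for $j>m$. The linear functionals $\varphi_r(x)=\langle T_rx-x,\xi\rangle$ have norm at most $1$. Put $d_0=0$ and $d_j=\varphi_{\sigma(j)}(\tilde x_j)$ for $j\ge1$. We claim that
\begin{equation}\label{inj}
d_j=\langle v_j-x_j,\xi\rangle\qquad(1\le j\le n).
\end{equation}
For $j\le m$ we have $\tilde x_j=x_j$. For $m<j\le N$, the difference $x_j-\tilde x_j$ lies in the range of $\Pi$, on which $\varphi_{\sigma(j)}$ vanishes. For $N<j\le n$ we have $\varphi_{\sigma(j)}=0$. This proves \eqref{inj}.

Define $\Phi_k,\Psi_k$ as in Lemma \ref{det}, with $L=\Lambda$ and this $d$. By \eqref{rows} and \eqref{inj},
\[
\Phi_k(1)=1,\qquad\langle y_k,\xi\rangle=\langle u,\xi\rangle+\Psi_k(1)\qquad(k\le n).
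\]
The run on the $q$-contraction $t\mapsto zt$ of $E_q$ from the constant $1$ has outputs $\Phi_k$. Hence $\|\Phi_k\|_q\le\bar e_k$.

To estimate $\Psi_k$, consider on $H^{m+1}\oplus E_q$ the linear mappings
\[
G_r(X^0,\dots,X^m;t)=\big(0,q\tilde T_rX^0,\dots,q\tilde T_rX^{m-1};\ q\varphi_r(X^m)+zt\big).
\]
By \eqref{shift} they are $q$-contractions. Run the scheme on them from $(u,qu,\dots,q^mu;0)$, whose norm is at most $1/(1-q)$. By induction on $j$, the component $X^l$ of the $j$th value is $q^l\tilde v_j$ whenever $j\le l\le m$. For $j>m$ all the components $X^l$ vanish. Thus the component $X^m$ of the $j$th value is $q^m\tilde v_j$ for every $j$. It follows that the last two components of the $k$th output are $q^m\tilde y_k$ and $q^{m+1}\Psi_k$. Therefore
\[
\|\tilde y_k\|\le\frac{\bar e_k}{q^m(1-q)},\qquad\|\Psi_k\|_q\le\frac{\bar e_k}{q^{m+1}(1-q)} .
\]
Since $\Delta_k(1)=\Psi_{k+1}(1)-\Psi_k(1)$, summing Lemma \ref{det} over $N\le k<n$ gives
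\[
|\langle y_n-y_N,\xi\rangle|\le\frac{2\bar\tau_N}{q^{m+1}(1-q)^2}.
\]
Finally, $y_N-\tilde y_N$ lies in the range of $\Pi$, so $\|y_N-\Pi y_N\|\le\|\tilde y_N\|$. Adding the two estimates proves the lemma.
\end{proof}

We also need a sequence of slowly turning vectors. Such sequences underlie the classical examples of weak but not strong convergence \cite{Bai,GL,Hun}.

\begin{lemma}\label{curve}
There are unit vectors $\xi_0,\xi_1,\dots$ in $L^2(\mathbb R)$ with $\xi_k\rightharpoonup0$ and the following properties. Put $c_0=1$, $c_k=\langle\xi_{k-1},\xi_k\rangle c_{k-1}$ and $u_k=c_k\xi_k$. Then $1/6<c_k\le1$, $0<\|u_{k-1}-u_k\|\le1$, and
\[
\langle u_{k-1}-u_k,u_l\rangle\le0\qquad(l\ge k\ge1),
\]
with equality for $l=k$.
\end{lemma}

\begin{proof}
Let $s_k=\sum_{i=1}^k1/i$ and $\xi_k(t)=(4/\pi)^{1/4}e^{-2(t-s_k)^2}$. Then $\langle\xi_k,\xi_l\rangle=e^{-(s_k-s_l)^2}$. Since $s_k\to\infty$, we have $\xi_k\rightharpoonup0$. Also $c_k>e^{-\pi^2/6}>1/6$. The vector $u_k$ is the orthogonal projection of $u_{k-1}$ onto $\mathbb R\xi_k$, and $u_k\neq u_{k-1}$. With $a=1/k$ and $b=s_l-s_k\ge0$, the last inner product equals $c_{k-1}c_l\big(e^{-(a+b)^2}-e^{-a^2-b^2}\big)$.
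\end{proof}

\section{Main Results}

We begin with the setting of \cite[Theorem 3.1]{AK}. No condition is imposed on the signs or sizes of the coefficients, or on the limit.

\begin{theorem}\label{T1}
Suppose that the outputs of a scheme converge strongly for every family of nonexpansive mappings of $\ell_2$ satisfying the NST-condition (I) and every starting point. Then, for every $q\in(0,1)$,
\[
\sum_nq^{-n}\bar e_n^{\,2}=\infty .
\]
In particular, some run on a family of $q$-contractions with a common fixed point has rate per evaluation at least $\sqrt q$.
\end{theorem}

\begin{proof}
Assume that the series converges. Then $\delta(m,N)\to0$ as $N\to\infty$, for each $m$. So there are breaks $0=N_{-1}<N_0<N_1<\cdots$ with $\delta(N_{k-1},N_k)\le2^{-k-5}$ for $k\ge0$. Identify $L^2(\mathbb R)$ with $\ell_2$. For $\sigma(N_{k-1})<r\le\sigma(N_k)$, let $T_r$ be the orthogonal projection onto $\mathbb R\xi_k$.

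First, we check the NST-condition (I). Let $D=\operatorname{diag}(1,1/2,1/3,\dots)$ and $T=I-D$. Then $T$ is nonexpansive and $F(T)=\{0\}$. If $\{z_r\}$ is bounded, then $T_rz_r\rightharpoonup0$, because $\xi_k\rightharpoonup0$. If also $\|z_r-T_rz_r\|\to0$, then $z_r\rightharpoonup0$. As $D$ is compact, $z_r-Tz_r=Dz_r\to0$.

Secondly, run the scheme from $u=\xi_0$ and put $g_k=\langle y_{N_k},\xi_k\rangle$. Then $g_0=1$. Lemma \ref{forget}, with $m=N_{k-1}$, $N=N_k$, $n=N_{k+1}$ and $\xi=\xi_{k+1}$, gives
\[
|g_{k+1}-\langle\xi_k,\xi_{k+1}\rangle g_k|\le2^{-k-5}.
\]
Hence $|g_k-c_k|\le1/16$, and $g_k>1/6-1/16$ for all $k$. If $\{y_n\}$ converged strongly, then $\xi_k\rightharpoonup0$ would give $g_k\to0$. This contradiction shows that the series diverges. The last assertion follows from Lemma \ref{sum}(2).
\end{proof}

Next we let the scheme see only one mapping, and require the limit that a viscosity method selects when $f\equiv u$.

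\begin{theorem}\label{T2}
Suppose that, for every nonexpansive $T:\ell_2\to\ell_2$ with $F(T)\ne\emptyset$ and every $u$, the evaluation points of a scheme are bounded and $y_n\rightharpoonup P_{F(T)}u$. Then, for every $q\in(0,1)$,
\[
\sum_nq^{-n}e_n^2=\infty .
\]
In particular, some run on a single $q$-contraction has rate per evaluation at least $\sqrt q$.
\end{theorem}

\begin{proof}
Take $M_0$ from Lemma \ref{sum}(1) and put $M=2M_0$. Let $\chi:\mathbb R\to[0,\infty)$ be a $C^2$ function with compact support, $\chi(0)=0$ and $|\chi'|\le1/2$. For all $s$ and $h$,
\[
0\le\chi(s+h)\le\chi(s)+h\chi'(s)+\tfrac12h^2\|\chi''\|_\infty ,
\]
so $(\chi')^2\le2\|\chi''\|_\infty\chi$. Hence all sufficiently small $\varepsilon>0$ satisfy
\begin{equation}\label{eps}
\varepsilon\chi\le\tfrac13,\qquad4M^2\varepsilon(\chi')^2\le\chi .
\end{equation}
Put $\mu=1-\varepsilon\chi$. By \eqref{eps}, $\mu^2+2M^2(\mu')^2\le1$.

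Let $R$ be the metric projection onto the ball of radius $M$ about $0$ in a Hilbert space. Then
\begin{equation}\label{lip}
\|\mu(s)Rt-\mu(s')Rt'\|^2\le\|t-t'\|^2+\tfrac12|s-s'|^2 .
\end{equation}
Indeed, along the segment from $(s,Rt)$ to $(s',Rt')$, the derivative of $(s,t)\mapsto\mu(s)t$ has norm at most $\mu\|t-t'\|+M|\mu'|\,|s-s'|$. The Cauchy--Schwarz inequality then gives \eqref{lip}.

Define $\Phi_n,\Psi_n,\Delta_n$ as in Lemma \ref{det}, with
\[
L=\big(\mu(a_{j0})a_{ji}\big)_{j,i},\qquad d=\big(\chi(a_{j0})\big)_j .
\]
Since $(I-L)\mathbf 1=\mathbf e+\varepsilon d$, we have
\begin{equation}\label{one}
\Phi_n(1)+\varepsilon\Psi_n(1)=1,\qquad\text{and so}\qquad\Delta_n(1)=\Psi_{n+1}(1)-\Psi_n(1).
\end{equation}

We realize these quantities by three runs. In each of them the mapping is nonexpansive, fixes $0$ and has first component $0$. The starting point has first component $1$ and norm at most $\sqrt2$. Consequently $x_j$ has first component $a_{j0}$ and norm at most $M$, so $R$ acts as the identity throughout the run.

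First, consider on $\mathbb R^2$ the mapping
\begin{equation}\label{U}
U(s,t)=(0,\mu(s)Rt).
\end{equation}
It is nonexpansive by \eqref{lip}, and $F(U)=\{0\}\times[-M,M]$. In the run from $(1,1)$, the second component of $y_n$ is $\Phi_n(1)$. The nearest fixed point is $(0,1)$. Hence $\Phi_n(1)\to1$, and \eqref{one} gives
\begin{equation}\label{zero}
\Psi_n(1)\to0 .
\end{equation}

Secondly, for $c\in\{0,1\}$ consider on $\mathbb R\oplus E_q$ the mapping
\[
G_c(s,t)=\big(0,\ cq\chi(s)+z\mu(s)Rt\big).
\]
It is a $q$-contraction by \eqref{shift}, \eqref{lip} and $|\chi'|\le1/2$. In the run on $G_0$ from $(1,1)$, the second component of $y_n$ is $\Phi_n$. In the run on $G_1$ from $(1,0)$, it is $q\Psi_n$. Therefore
\[
\|\Phi_n\|_q\le2e_n,\qquad\|\Psi_n\|_q\le e_n/q .
\]
We sum Lemma \ref{det} over $n\ge N$ and use \eqref{one} and \eqref{zero}. This gives
\[
|b_N(I-L)^{-1}d|=|\Psi_N(1)|\le\frac{4\tau_N}{q(1-q)} .
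\]

The right side depends on neither $\varepsilon$ nor $\chi$, and the left side involves only finitely many entries. Letting $\varepsilon\to0$, we may replace $L$ by $\Lambda$. The resulting inequality passes to pointwise limits of admissible functions $\chi$. By truncation and mollification, $\frac12\max\{s,0\}$ and $\frac12\max\{-s,0\}$ are such limits. Their difference is $s/2$, and $(a_{j0})_j=\Lambda\mathbf e$. Hence
\[
|b_N(I-\Lambda)^{-1}\Lambda\mathbf e|\le\frac{16\tau_N}{q(1-q)} .
\]
By \eqref{rows}, $(I-\Lambda)^{-1}\Lambda\mathbf e=\mathbf 1-\mathbf e$, so the left side is $|1-b_{N0}|$. The run on the zero mapping shows that $|b_{N0}|\le e_N$. We conclude that
\[
1\le e_N+\frac{16\tau_N}{q(1-q)}\qquad\text{for all }N .
\]
This is impossible if $\sum q^{-n}e_n^2<\infty$. The last assertion follows from Lemma \ref{sum}(2).
\end{proof}

For nonnegative schemes the limit need not be specified, and the loss already occurs on the simplest contraction.

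\begin{theorem}\label{T3}
Suppose that the outputs of a nonnegative scheme converge strongly for every nonexpansive $T:\ell_2\to\ell_2$ with $F(T)\neq\emptyset$ and every starting point. Then, for every $q\in(0,1)$, the run on $x\mapsto p+q(x-p)$ from any $u\ne p$ satisfies
\[
\sum_nq^{-n}\|y_n-p\|^2=\infty .
\]
In particular, its rate per evaluation is at least $\sqrt q$.
\end{theorem}

\begin{proof}
The map $\sigma$ plays no role for single mappings, so we take $\sigma(j)=j$. Put $W_0=1$ and $W_j=q\sum_ia_{ji}W_i$. For any family of $q$-contractions fixing $p$, induction gives $\|v_j-p\|\le W_j\|u-p\|$. For $x\mapsto p+q(x-p)$ we have $v_j-p=W_j(u-p)$. So the run in the statement satisfies $\|y_n-p\|=\bar e_n\|u-p\|$. Assume that $\sum q^{-n}\bar e_n^{\,2}<\infty$. We construct a single mapping on which the outputs do not converge strongly.

Consider the Markov chain that starts at $i$ with probability $b_{ni}$, moves from $j\ge1$ to $i<j$ with probability $a_{ji}$, and stops at $0$. Let $Z_n(m,N)$ be the number of its visits to $(m,N]$. Apply Lemma \ref{forget} with $H=\mathbb R$, $u=\xi=1$, $T_j=0$ for $m<j\le N$, and $T_j=I$ otherwise. The output of that run is the probability of avoiding $(m,N]$, so
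\[
\mathbb P\big(Z_n(m,N)=0\big)\le\delta(m,N)\qquad(n\ge N).
\]
Given $m$ and $K$, choose $m=m_0<\dots<m_K$ with $\delta(m_{i-1},m_i)\le K^{-2}$. For $n\ge N\ge m_K$, we then have $Z_n(m,N)\ge K$ with probability at least $1-1/K$. Hence, for every $m$ and every $\varepsilon\in(0,1)$,
\[
\lim_{N\to\infty}\ \sup_{n\ge N}\ \mathbb E(1-\varepsilon)^{Z_n(m,N)}=0 .
\]
Put $N_0=0$ and $\varepsilon_1=1/2$. For $k=1,2,\dots$, choose first $N_k>N_{k-1}$ and then $\varepsilon_{k+1}\in(0,\varepsilon_k/2]$ so that
\begin{equation}\label{choice}
\sup_{n\ge N_k}\mathbb E(1-\varepsilon_k)^{Z_n(N_{k-1},N_k)}\le2^{-k-5},\qquad2N_k\varepsilon_{k+1}\le2^{-k-5}.
\end{equation}

With $u_k$ from Lemma \ref{curve}, let $C_k=\{x:\langle u_{k-1}-u_k,x\rangle\le0\}$ and
\begin{equation}\label{bad}
T=I-\sum_{k\ge1}\varepsilon_k(I-P_{C_k}).
\end{equation}
Since $\sum\varepsilon_k\le1$, the mapping $T$ is nonexpansive, and $T0=0$. Let $x$ lie on the segment $[u_{k-1},u_k]$. By Lemma \ref{curve}, $x\in C_l$ for $l<k$ and $P_{C_k}x=u_k$. For $l>k$ we have $\|x-P_{C_l}x\|\le\|x\|\le1$. Thus
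\begin{equation}\label{segment}
\|Tx-\varepsilon_ku_k-(1-\varepsilon_k)x\|\le2\varepsilon_{k+1}\qquad(x\in[u_{k-1},u_k]).
\end{equation}

Run the scheme on $T$ from $u_0$. Fix $K\geq1$ and consider the chain for $n=N_K$. For $0\le k\le K$, let $J_k$ be its first state not exceeding $N_k$, and put $\rho_k=\mathbb E\|v_{J_k}-u_k\|$. Then $\rho_0=0$ and $\|y_{N_K}-u_K\|\le\rho_K$.

Fix $1\le k\le K$. Define $\hat v_j=u_{k-1}$ for $j\le N_{k-1}$, and
\[
\hat v_j=\varepsilon_ku_k+(1-\varepsilon_k)\sum_{i<j}a_{ji}\hat v_i\qquad(N_{k-1}<j\le N_k).
\]
These points and their convex combinations lie on $[u_{k-1},u_k]$. By \eqref{segment} and nonexpansiveness,
\[
\|v_j-\hat v_j\|\le\sum_{i<j}a_{ji}\|v_i-\hat v_i\|+2\varepsilon_{k+1}\qquad(N_{k-1}<j\le N_k).
\]
The chain passes from $J_k$ to $J_{k-1}$ in at most $N_k$ steps. Iterating the last two displays along it, we obtain
\begin{align*}
\mathbb E\|\hat v_{J_k}-u_k\|&=\|u_{k-1}-u_k\|\ \mathbb E(1-\varepsilon_k)^{Z_n(N_{k-1},N_k)},\\
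\mathbb E\|v_{J_k}-\hat v_{J_k}\|&\le\rho_{k-1}+2N_k\varepsilon_{k+1}.
\end{align*}
By \eqref{choice}, $\rho_k\le\rho_{k-1}+2^{-k-4}$. Hence $\rho_K\le1/16$, and $\langle y_{N_K},\xi_K\rangle>1/6-1/16$ for every $K$. Since $\xi_K\rightharpoonup0$, the outputs do not converge strongly. This contradiction completes the proof.
\end{proof}

We now show that the three bounds are attained. The idea of following anchored steps by Picard steps appears in \cite{BCL} and in the work of Zurek and Chen discussed there. Runs of increasing length are standard for anytime algorithms \cite{RZ}.

Let $1\le\nu_0\le\nu_1\le\cdots$ tend to infinity, as slowly as desired. Put $n_0=L_0=0$. Choose positive integers $L_r$ successively so that
\[
n_r:=n_{r-1}+1+L_r\quad\text{satisfies}\quad\nu_{n_r}\ge1+\tfrac12n_{r-1}.
\]
Let $\sigma$ be as in Definition \ref{scheme}, let $f$ be $\kappa$-Lipschitz with $0\le\kappa<1$, and put $\gamma_r=1/(r+1)$ and $S_r=T_{\sigma(n_{r-1}+1)}$. Starting from $w_1=z_{0,0}=u$, round $r$ computes
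\begin{equation}\label{new}
\left\{\begin{array}{l}
w_{r+1}=\gamma_rf(w_r)+\frac12(1-\gamma_r)(w_r+S_rw_r),\\[2pt]
z_{r,0}=w_{r+1},\qquad z_{r,l}=T_{\sigma(n_{r-1}+1+l)}z_{r,l-1}\quad(1\le l\le L_r).
\end{array}\right.
\end{equation}
For $n_{r-1}\le n<n_r$, put $l=n-n_{r-1}-1$. The output after $n$ evaluations is $y_n=z_{r,l}$ if $l>L_{r-1}$, and $y_n=z_{r-1,L_{r-1}}$ otherwise.

\begin{theorem}\label{T4}
Algorithm \eqref{new} has the following properties.
\begin{enumerate}
\item If $\{T_r\}$ satisfies the NST-condition (I) with $T$, then the outputs and the evaluation points converge strongly to the point $x^*=P_{F(T)}f(x^*)$.
\item If $q\in(0,1)$ and all $T_r$ are $q$-contractions with a common fixed point $p$, then
\[
\|y_n-p\|\le q^{n/2-\nu_n}\max\Big\{\|u-p\|,\frac{\|f(p)-p\|}{1-\kappa}\Big\}\qquad(n\ge0).
\]
\end{enumerate}
For $f\equiv u$ and $\nu_n=o(n)$, it is a nonnegative scheme that satisfies the hypotheses of Theorems \ref{T1}--\ref{T3}, and its worst-case rate per evaluation is exactly $\sqrt q$ for every $q$.
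\end{theorem}

\begin{proof}
For any common fixed point $p$,
\[
\|w_{r+1}-p\|\le(1-(1-\kappa)\gamma_r)\|w_r-p\|+\gamma_r\|f(p)-p\|.
\]
So $\|w_r-p\|$ never exceeds the maximum in (2).

(1) This is the usual viscosity argument. Put $s_r=\|w_r-x^*\|^2$. We have
\[
\|\tfrac12(w_r+S_rw_r)-x^*\|^2\le s_r-\tfrac14\|w_r-S_rw_r\|^2 .
\]
The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and the convexity of the squared norm then give $s_{r+1}\le(1-(1-\kappa)\gamma_r)s_r+\gamma_rt_r$, where
\[
t_r=2\langle f(x^*)-x^*,w_{r+1}-x^*\rangle-\tfrac r4\|w_r-S_rw_r\|^2 .
\]
Suppose that $t_r\ge c>0$ along a subsequence. Along it, $w_r-S_rw_r\to0$ and hence $w_{r+1}-w_r\to0$. We may also assume that $w_r\rightharpoonup w$ and that the indices $\sigma(n_{r-1}+1)$ are distinct. Apply the NST-condition (I) to the sequence that equals $w_r$ at these indices and $x^*$ elsewhere. We get $w_r-Tw_r\to0$ along the subsequence, so $w\in F(T)$ by Lemma \ref{demi}. Then $c\le2\langle f(x^*)-x^*,w-x^*\rangle\le0$, a contradiction.

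Thus $\limsup t_r\le0$, and $w_r\to x^*$ by Lemma \ref{xu}. Since $\|z_{r,l}-x^*\|\le\|w_{r+1}-x^*\|$, assertion (1) follows.

(2) The output $y_n$ is obtained by applying $\max\{l,L_{r-1}\}$ contractions to $w_r$ or $w_{r+1}$. For $r=1$ we have $l+L_0=n-1\ge n-2\nu_n$. For $r\ge2$ we have
\[
l+L_{r-1}=n-n_{r-2}-2\ge n-2\nu_{n_{r-1}}\ge n-2\nu_n .
\]
Hence $\max\{l,L_{r-1}\}\ge n/2-\nu_n$, which proves (2).

For $f\equiv u$, every point in \eqref{new} is a prescribed convex combination of $u$ and the computed values, and $x^*=P_{F(T)}u$. The last assertion now follows from (1), (2) and Theorem \ref{T3}.
\end{proof}

\begin{example}\label{adaptive}
One coefficient that depends on the iterates is enough to remove the loss. Let $T$ be a single nonexpansive mapping with a fixed point, and let $f\equiv u$. Use the evaluations with square indices to advance $\{w_r\}$, and all the others for Picard iteration from $u$. After $n\geq1$ evaluations, with $r=\lfloor\sqrt n\rfloor$, output
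\[
y_n=w_{r+1}+\theta_n(T^{n-r}u-w_{r+1}),\qquad\theta_n=\min\Big\{1,\frac{r^{-1/2}}{\|T^{n-r}u-w_{r+1}\|}\Big\},
\]
where $\theta_n=1$ if the denominator vanishes. Since $\|y_n-w_{r+1}\|\le r^{-1/2}$, we have $y_n\to P_{F(T)}u$. If $T$ is a $q$-contraction, then
\[
\|w_{r+1}-p\|\le\tfrac{1+q}2\|w_r-p\|+\gamma_r\|u-p\|,
\]
so $\|w_r-p\|=O(1/r)$. Hence $\theta_n=1$ for large $n$, and the rate per evaluation is at most $q$.
\end{example}

\section{Applications}

In this section we show that the lower bounds persist for two of the problem classes treated in \cite{AK}. We then return to image restoration.

\subsection{Application to monotone inclusion problems}

Let $A:\ell_2\to\ell_2$ be $\eta$-inverse strongly monotone and let $B$ be maximal monotone, with $\Omega=(A+B)^{-1}(0)\ne\emptyset$. For $0<\lambda<2\eta$, the forward-backward operator $(I+\lambda B)^{-1}(I-\lambda A)$ is nonexpansive and has fixed point set $\Omega$.

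\begin{theorem}
Suppose that, for every such operator and every $u$, the evaluation points of a scheme are bounded and $y_n\rightharpoonup P_\Omega u$. Then, for every $q\in(0,1)$, there is such an operator which is a $q$-contraction and on which some run has rate per evaluation at least $\sqrt q$.
\end{theorem}

\begin{proof}
Let $\alpha=\max\{2/3,(1+q)/2\}$. Let $\mathcal C$ be the class of mappings $S=(1-\alpha)I+\alpha V$ with $V$ nonexpansive. For $S\in\mathcal C$, the operator $I-S$ is $\frac1{2\alpha}$-inverse strongly monotone. So $S$ is a forward-backward operator with $B=0$ and $\lambda=1$. The class $\mathcal C$ is closed under the operations in Lemma \ref{sum}, and it contains every $q$-contraction. The proof of Theorem \ref{T2} therefore applies, provided that the mapping $U$ in \eqref{U} belongs to $\mathcal C$.

It suffices to show that $\frac32U-\frac12I$ is nonexpansive. As $U$ is Lipschitz, and $C^1$ off the lines $t=\pm M$, it is enough to check that its derivative off these lines satisfies
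\begin{equation}\label{avg}
\|U'h\|^2+\tfrac12\|h-U'h\|^2\le\|h\|^2\qquad(h=(h_1,h_2)\in\mathbb R^2).
\end{equation}
Put $a=\varepsilon\chi(s)$ and $b=\varepsilon\chi'(s)Rt$. By \eqref{eps}, $4b^2\le a\le1/3$.

If $|t|>M$, then $U'h=(0,-bh_1)$. The left side of \eqref{avg} is then at most $(\frac12+2b^2)h_1^2+h_2^2\le\|h\|^2$.

If $|t|<M$, then $U'h=(0,h_2-\zeta)$ with $\zeta=ah_2+bh_1$, and \eqref{avg} reads $\frac32\zeta^2-2\zeta h_2\le\frac12h_1^2$. This is the sum of the two estimates
\[
\tfrac32\zeta^2\le3a^2h_2^2+3b^2h_1^2\le ah_2^2+\tfrac14h_1^2,\qquad-2\zeta h_2\le(4b^2-2a)h_2^2+\tfrac14h_1^2\le-ah_2^2+\tfrac14h_1^2 .
\]
\end{proof}

\subsection{Application to convex minimization problems}

For nonnegative schemes, gradient steps alone force the loss.

\begin{theorem}\label{convex}
Suppose that the outputs of a nonnegative scheme converge strongly on $I-\nabla h$, from every starting point, whenever $h:\ell_2\to\mathbb R$ is convex, attains its minimum and has a $1$-Lipschitz gradient. Then, for every $q\in(0,1)$, its rate per evaluation for $h(x)=\frac{1-q}2\|x-p\|^2$ and $u\neq p$ is at least $\sqrt q$.
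\end{theorem}

\begin{proof}
The proof of Theorem \ref{T3} uses strong convergence only for the mapping \eqref{bad}. That mapping is the gradient step of the convex function $\frac12\sum_k\varepsilon_k\operatorname{dist}(x,C_k)^2$, which is minimal at $0$ and has a $1$-Lipschitz gradient. The gradient step of the quadratic in the statement is $x\mapsto p+q(x-p)$.
\end{proof}

\begin{example}
For any $\alpha_n,\beta_n\in[0,1]$, the $K$-iteration is a nonnegative scheme with $e_n\le q^{3\lfloor n/4\rfloor}$. Algorithm \eqref{AK} with $\theta_n=\gamma_n=0$ is a nonnegative scheme with $e_n\le q^{3\lfloor n/5\rfloor}$. Both $3/4$ and $3/5$ exceed $1/2$. By Theorem \ref{convex}, each of these methods fails to converge strongly for some smooth convex function. So does every nonnegative scheme that is as fast as either of them, whatever anchoring or restarting it uses.
\end{example}

\subsection{Application to image restoration problems}

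Take $g$ in \eqref{fb} to be a positive multiple of $\|x\|_1$. Let $\lambda_{\min}<\lambda_{\max}$ be the extreme eigenvalues of $A^TA$, and put $\lambda=1/\lambda_{\max}$. Then $T$ is Lipschitz with constant $q=1-\lambda_{\min}/\lambda_{\max}$.

By Theorem \ref{T4}, algorithm \eqref{new} converges to the minimizer $x^*=P_{F(T)}f(x^*)$ even when $\lambda_{\min}=0$. When $\lambda_{\min}>0$, the same algorithm has error $O(q^{n/2-\nu_n})$ after $n$ evaluations, without any knowledge of $\lambda_{\min}$. In contrast, \eqref{slow} shows that algorithm \eqref{AK} cannot converge linearly unless $f(x^*)=x^*$. These statements concern the distance to the minimizer, which need not coincide with the original image.

\end{document}
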